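# DETERMINING SETS OF TIMES FOR QUASI-ϕ-ASYMPTOTICALLY NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider uniformly Lipschitzian semigroups $\{T(t)\}$, with continuous orbits and a common fixed point, in a uniformly convex and uniformly smooth Banach space of dimension at least two. We ask for which sets $S$ of times the semigroup must be quasi-ϕ-asymptotically nonexpansive once each mapping $T(t)$, $t\in S$, is so. In infinite-dimensional spaces, and in $\ell_q^d$ with $q\ne2$, the answer is an additive condition. For compact $S$ it says that the finite sums of elements of $S$ cover an interval. In finite-dimensional Euclidean spaces the answer is the strictly weaker condition that $S$ is not a pseudo-Dirichlet set.

*2020 Mathematics Subject Classification.* 47H20, 47H09, 43A46.

*Key words and phrases.* quasi-ϕ-asymptotically nonexpansive mapping, uniformly Lipschitzian semigroup, discrete skeleton, pseudo-Dirichlet set.

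## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with $\dim E\ge2$, and $C\subset E$ is nonempty, closed and convex. We write $J$ for the normalized duality mapping and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A mapping $T:C\to C$ with nonempty fixed point set $F(T)$ is *quasi-ϕ-asymptotically nonexpansive* if, for some real numbers $k_n\ge 1$ with $k_n\to1$,
$$\phi(p,T^nx)\le k_n\phi(p,x)\qquad(p\in F(T),\ x\in C,\ n\ge1).$$
This is a variant of the asymptotically nonexpansive mappings of Goebel and Kirk [6].

By a *semigroup* we mean a family $\mathcal T=\{T(t)\}_{t\ge0}$ of self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, every orbit $t\mapsto T(t)x$ is continuous, and $F=\bigcap_tF(T(t))\neq\emptyset$. It is *uniformly Lipschitzian* if its members have a common Lipschitz constant. Put
$$k(t)=\sup\Big(\{1\}\cup\Big\{\frac{\phi(p,T(t)x)}{\phi(p,x)}:p\in F,\ x\in C\setminus\{p\}\Big\}\Big)\in[1,\infty].$$
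The semigroup is *quasi-ϕ-asymptotically nonexpansive* if $k(t)\to1$ as $t\to\infty$.

In 2009, Zhang and Su [11] studied a hybrid algorithm for arbitrary families $\{T_i\}_{i\in I}$ of uniformly Lipschitzian, quasi-ϕ-asymptotically nonexpansive mappings, each with its own sequence $\{k_{n,i}\}$. In their Remark 3.9 they propose to cover semigroups by taking $I=\mathbb R^+$. The dependence on the index matters here: if one sequence served for all $t$, the identity $T(t)=T(t/n)^n$ would force $k\equiv1$. Their hypothesis thus concerns the members one at a time. Does it control the whole semigroup, and which members have to be checked?

Let $G(\mathcal T)$ be the set of $t>0$ for which the mapping $T(t)$ is quasi-ϕ-asymptotically nonexpansive. We call a nonempty set $S\subset(0,\infty)$ *determining for $E$* if every uniformly Lipschitzian semigroup on a closed convex subset of $E$ with $S\subset G(\mathcal T)$ is quasi-ϕ-asymptotically nonexpansive.

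The closest earlier result goes back to Croft [4] in 1957 and Kingman [8] in 1963.

**Theorem CK.** *If $f:(0,\infty)\to\mathbb R$ is continuous and $f(nt)\to0$ for every $t$ in a nonempty open interval, then $f(t)\to0$ as $t\to\infty$.*

Bingham and Ostaszewski [1] developed versions for Baire category and measure. These results use large sets of times. In the other direction, Suzuki [10] showed in 2006 that two times suffice to identify the common fixed points of a semigroup: $F=F(T(1))\cap F(T(\sqrt2))$.

In this article we characterize the determining sets of every infinite-dimensional $E$ and of every $\ell_q^d$ with $1<q<\infty$ and $d\ge2$. A translate of the middle-third Cantor set is always determining, although it is meagre and null. No countable set is determining. There is also a compact set that is determining for $\ell_q^2$ exactly when $q=2$.

## 2. Preliminaries

Let $\mathbb Q_+$ denote the positive rationals. We call a nonempty set $S\subset(0,\infty)$ *thin* if there are $F_\sigma$ sets $B_j$ with $S\subset B_j\subset(0,\infty)$ such that
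$$\mathbb Q_+B_1+\dots+\mathbb Q_+B_m\quad\text{has empty interior for every }m. \tag{2.1}$$
Otherwise we call $S$ *thick*.

*Remark 2.1.* If $S$ is itself $F_\sigma$, the smallest choice is $B_j=S$. By Baire's theorem and clearing of denominators, $S$ is then thick if and only if the additive semigroup generated by $S$ contains an interval.

We call $S$ *pseudo-Dirichlet* if there are real numbers $\lambda_j\to\infty$ and positive numbers $\varepsilon_j\to0$ such that each $t\in S$ satisfies
$$|e^{i\lambda_jt}-1|\le\varepsilon_j\quad\text{for all sufficiently large }j. \tag{2.2}$$
This is the real-frequency form of a known notion of harmonic analysis; see [3].

**Example 1.** Nonmeagre sets are thick by Baire's theorem, and sets of positive outer measure are thick by Steinhaus' theorem. If $K$ is the middle-third Cantor set, then $1+K$ is thick, because $K+K=[0,2]$.

**Example 2.** Countable sets are pseudo-Dirichlet, by Dirichlet's simultaneous approximation theorem. So is the compact set of numbers $1+\sum e_n2^{-n}$, $e_n\in\{0,1\}$, with $e_n=0$ whenever $j^3<n\le j^3+j$ for some $j$: take $\lambda_j=2\pi2^{j^3}$. This set has Hausdorff dimension one, since the prescribed digits have density zero.

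**Example 3.** The compact set
$$S_0=\Big\{1+\sum_{n\in A}2^{-n}:\ A\subset\{1,2,\dots\},\ |A\cap[1,n]|\le\sqrt n\text{ for all }n\Big\}$$
is thin but not pseudo-Dirichlet. For every $n$ it is covered by at most $(n+1)^{\sqrt n}$ intervals of length $2^{-n}$. Hence all its iterated sumsets are null, and it is thin by Remark 2.1.

Suppose that (2.2) holds on $S_0$. By Baire's theorem there is $N$ such that it holds for all $j\ge N$ on some nonempty relatively open subset. That subset contains a point $t$ given by a finite $A$, and also $t+2^{-n}$ for all $n$ beyond some $n_0$. Thus $|e^{i\lambda_j2^{-n}}-1|\le2\varepsilon_j$ for $j\ge N$ and $n\ge n_0$. For large $j$ we can choose such an $n$ with $\lambda_j2^{-n}\in[\pi/2,\pi]$, a contradiction.

A *gauge* is a lower semicontinuous subadditive function $f:[0,\infty)\to[0,\infty]$ with $f(0)=0$. We put
$$A(f)=\{t>0:f(nt)\to0\text{ as }n\to\infty\}.$$

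**Lemma 2.1.** *For every semigroup, $\log k$ is a gauge and $G(\mathcal T)\subset A(\log k)$. Equality holds if $k$ is finite and $F(T(t))=F$ for all $t>0$.*

*Proof.* Since $J$ and the orbits are continuous, $k$ is a supremum of continuous functions. The semigroup law gives $k(s+t)\le k(s)k(t)$. The rest follows from $T(t)^n=T(nt)$ and $F\subset F(T(t))$. □

Part (i) of the next lemma adds subadditivity to the category argument behind Theorem CK. Part (ii) borrows the chain construction of the Birkhoff–Kakutani metrization theorem.

**Lemma 2.2.** (i) *If $S$ is thick and $f$ is a gauge with $S\subset A(f)$, then $f(t)\to0$ as $t\to\infty$.*

(ii) *If $S$ is thin, there is a gauge $f\le1$ with $S\subset A(f)$ and $\limsup_{t\to\infty}f(t)=1$.*

*Proof.* (i) Fix $\varepsilon>0$. The sets
$$K_{j,N}=\{t\in[1/N,N]:f(nt)\le2^{-j}\varepsilon\text{ for all }n\ge N\}$$
are compact and increase with $N$, and $B_j=\bigcup_NK_{j,N}$ contains $S$. By thickness and Baire's theorem, some set $r_1K_{1,N}+\dots+r_mK_{m,N}$ with $r_j\in\mathbb Q_+$ contains an interval $[a,b]$, $0<a<b$. After multiplying by a common denominator, we may assume that the $r_j$ are integers. Then $f\le\varepsilon$ on $[na,nb]$ for all $n\ge N$, and these intervals cover a half-line.

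(ii) We may assume that the sets $B_j$ in (2.1) decrease. For $j\geq1$ write $B_{2^{j+1}}=\bigcup_{l\ge1}K_{j,l}$ with $K_{j,l}$ compact, and put
$$D_j=\bigcup_{l\ge1}\{nt:n\in\mathbb N,\ t\in K_{j,l},\ nt\ge j+l\}.$$
The union is locally finite, so $D_j$ is a closed subset of $[j,\infty)$. Put $f(0)=0$. For $t>0$, let $f(t)$ be the infimum of $1$ and all numbers $2^{-j_1}+\dots+2^{-j_r}$ such that $t\in D_{j_1}+\dots+D_{j_r}$.

Clearly $f$ is subadditive. These sumsets are closed, and only finitely many meet a bounded interval, so $f$ is lower semicontinuous. If $t\in S$, then for each $j$ we have $nt\in D_j$ for large $n$. Hence $S\subset A(f)$.

Suppose that $t>0$ and $f(t)<1$. Then $t$ has a representation in which each index $j$ occurs fewer than $2^j$ times. Since $D_j\subset\mathbb Q_+B_i$ for $2^j<i\le2^{j+1}$, we get $t\in\sum_{i\in I}\mathbb Q_+B_i$ for some finite set $I$. These countably many sets are $F_\sigma$, and each has a translate inside one of the sets (2.1). So they are meagre, and $f=1$ on a dense set. □

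**Lemma 2.3.** *Let $\dim E=\infty$ and let $n_1,n_2,\dots$ be positive integers. There are a closed subspace $X\subset E$ and projections $P_j$ of $X$ onto subspaces $E_j$ such that $\|P_j\|\le4$, $P_iP_j=0$ for $i\ne j$, $\dim E_j=2n_j$, and $E_j$ has a Euclidean norm with $|x|\le\|x\|\le2|x|$.*

*Proof.* This is standard. Given $E_1,\dots,E_j$, Mazur's construction [9, Section 1.a] gives a finite-codimensional subspace $Y$ with $\|x\|\le2^{2^{-j}}\|x+y\|$ for $x\in E_1+\dots+E_j$ and $y\in Y$. Dvoretzky's theorem [5] gives a suitable $E_{j+1}\subset Y$. On the closed span $X$ of the $E_j$, the partial sum projections have norm at most $2$. □

Let $f\le1$ be a gauge. We say that a uniformly Lipschitzian semigroup *realizes* $f$ if $k$ is bounded, $F(T(t))=F$ for all $t>0$, and
$$k(t_n)\to1\iff f(t_n)\to0\qquad\text{for every sequence }t_n\to\infty.$$
In that case $G(\mathcal T)=A(f)$ by Lemma 2.1.

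**Lemma 2.4.** *If $\dim E=\infty$, every gauge $f\le1$ is realized on a closed subspace of $E$.*

*Proof.* We first construct a norm-decreasing semigroup with fast, nonreturning orbits near $0$. We then conjugate it by a radial mapping that encodes $f$.

*Step 1: the auxiliary semigroup.* Let $u(s)=s$ for $s\le1$ and $u(s)=2\sqrt s-1$ for $s\ge1$. Then $a=u'$ is positive and nonincreasing, $a(s)\to0$, and $\int_1^\infty a^2=\infty$. Hence there are $1=s_1<s_2<\cdots$, points $c_j$, and a continuous piecewise $C^1$ function $b$ such that

- $|b'|\le a^2$, and $b$ vanishes on $(-\infty,1]$ and at every $s_j$;
- $I_j=\{s:|u(s)-u(c_j)|\le6\}$ lies in $[s_j,s_{j+1}]$, and $b=j$ on $I_j$.

The averages $n^{-1}\sum_{l=1}^ne^{il\theta/n}$ converge locally uniformly to $(e^{i\theta}-1)/(i\theta)$. Choose $n_j$ so that the average with $n=n_j$ has modulus at most $1/2$ for $5\le|\theta|\le j|I_j|$.

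Apply Lemma 2.3 and identify $(E_j,|\cdot|)$ with $\mathbb C^{n_j}$. Put $V_j=\operatorname{diag}(il/n_j)_{l=1}^{n_j}$ and $v_j=(1,\dots,1)$. For $5\le|\theta|\le j|I_j|$, the angle between $v_j$ and $e^{\theta V_j}v_j$ is at least $\pi/3$. Therefore
$$\|y-z\|\ge\|z\|/3\quad\text{for positive multiples $z$ of $v_j$ and $y$ of $e^{\theta V_j}v_j$}. \tag{2.3}$$

Let $R(s)=b(s)V_jP_j$ on $[s_j,s_{j+1}]$ and $R(s)=0$ for $s\le1$. These operators commute. Also $\|V_jP_j\|\le8$, and $e^{\theta V_jP_j}=I+(e^{\theta V_j}-I)P_j$ has norm at most $17$. Put
$$\Gamma=\Gamma(s,t)=\exp\int_s^{s+t}R,\qquad w=u(s+t)-u(s).$$
The interval $[s,s+t]$ meets at most $2+w/12$ of the intervals $(s_j,s_{j+1})$. Thus
$$\|\Gamma^{\pm1}\|\le289e^{w/4},\qquad\|R(s+t)-R(s)\|\le8\int_s^{s+t}a^2\le8a(s)w. \tag{2.4}$$
Define a semigroup of bijections of $X$ by $U(t)0=0$ and
$$U(t)(e^{-u(s)}\xi)=e^{-u(s+t)}\frac{\Gamma\xi}{\|\Gamma\xi\|}\qquad(s\in\mathbb R,\ \|\xi\|=1).$$

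On a sphere centred at $0$, its Lipschitz constant is at most $2e^{-w}\|\Gamma\|\|\Gamma^{-1}\|\le2\cdot289^2$. Since $\partial_s\Gamma=(R(s+t)-R(s))\Gamma$, the vector $\Gamma\xi/\|\Gamma\xi\|$ moves with speed at most $16a(s)w$ as $s$ varies. So along a ray the local Lipschitz constant of $U(t)$ is at most $e^{-w}(1+16w)\le16$. If $0<\|x\|\le\|y\|$, the point $y'=\|x\|y/\|y\|$ satisfies $\|y-y'\|\le\|x-y\|$ and $\|x-y'\|\le2\|x-y\|$. Hence all $U(t)$ have a common Lipschitz constant $\Lambda$.

*Step 2: the conjugation.* Put $z_j=e^{-u(c_j)}v_j/\|v_j\|$. Let $y_j(s)$, $s\in\mathbb R$, be the orbit with $y_j(c_j)=z_j$ and $U(t)y_j(s)=y_j(s+t)$. Then $\|y_j(s)\|=e^{-u(s)}$, and for $s\in I_j$ the vector $y_j(s)$ is a positive multiple of $e^{j(s-c_j)V_j}v_j$.

The function
$$\psi(x)=\sup_i\big(\|z_i\|/3-\|x-z_i\|\big)^+$$
is $1$-Lipschitz and vanishes at $0$. At $x=y_j(s)$ with $s\in I_j$, the terms with $i\ne j$ vanish by comparison of norms. Together with (2.3), this gives
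$$\psi(y_j(s))\le\begin{cases}\|z_j\|/3,&s\in I_j,\\ 0,&s\in I_j,\ |s-c_j|\ge5/j,\\ e^{-6}\|z_j\|,&s>\max I_j.\end{cases} \tag{2.5}$$

Put $\eta(x)=\sup_{\tau\ge0}e^{-f(\tau)}\psi(U(\tau)x)$. Then $\eta$ is $\Lambda$-Lipschitz and $\eta(0)=0$. Subadditivity gives $\eta(U(t)x)\le e^{f(t)}\eta(x)$. Let $\delta=1/(6\Lambda)$, and define $H0=0$ and $Hx=x+\delta\eta(x)x/\|x\|$. The mapping $H-I$ has Lipschitz constant at most $3\Lambda\delta=1/2$, so $H$ is a bi-Lipschitz bijection of $X$.

The semigroup $T(t)=HU(t)H^{-1}$ is uniformly Lipschitzian, and $F(T(t))=\{0\}$ for $t>0$. Since $\phi(0,x)=\|x\|^2$ and $\|Hx\|=\|x\|+\delta\eta(x)$, we have $k(t)\le e^{2f(t)}$.

For a lower bound, fix $t$ and put $x_j=y_j(c_j-t)$. Then $\|x_j\|/\|z_j\|\to1$ and $\eta(z_j)\ge\|z_j\|/3$. From (2.5), lower semicontinuity and $f\le1$ we get $\limsup_j\eta(x_j)/\|z_j\|\le e^{-f(t)}/3$. As $T(t)Hx_j=Hz_j$, it follows that
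$$\frac{3+\delta}{3+\delta e^{-f(t)}}\le\sqrt{k(t)}\le e^{f(t)}.$$
So the semigroup realizes $f$. □

When $q\ne2$, two dimensions are enough, because $\phi(p,\cdot)$ can vanish to different orders in different directions.

**Lemma 2.5.** *Suppose that $E$ contains an isometric copy of $\ell_q^2$, where $1<q<\infty$ and $q\ne2$. Then every gauge $f\le1$ is realized on a triangle in $E$.*

*Proof.* The restriction of $\phi$ to a subspace is the functional $\phi$ of that subspace, so we may work in $\ell_q^2$. Let $p=(1,0)$, $z=(1+h,v)$ and $r=|v|^q/(1+h)^q$. As $z\to p$,
$$\phi(p,z)=1-2(1+h)(1+r)^{2/q-1}+(1+h)^2(1+r)^{2/q}=h^2+(2-2/q+o(1))|v|^q.$$
Put $\alpha=\max\{2,q\}$ and $\beta=\min\{2,q\}$. Rename $h,v$ as $x,y$, in the order for which
$$\phi(p,z)/\Psi(z)\to1\ \text{ as }z\to p,\qquad\Psi(z)=c_1|x|^\alpha+c_2|y|^\beta, \tag{2.6}$$
with $c_1,c_2>0$.

Let $\gamma=\alpha/\beta>1$, $\mu=2/(\gamma-1)$ and $C=\{0\le y\le x\le2^{-\mu}\}$. On $C\setminus\{p\}$ we use the coordinates
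$$s=x^{-1/\mu}\ge2,\qquad Y=y/x^\gamma\in[0,s^2].$$
Let $U(t)$ fix $p$ and send $(s,Y)$ to $(s+t,Y)$. In the coordinates $x,y$ this is the mapping $(x,y)\mapsto(\rho x,\rho^\gamma y)$, where $\rho=(1+tx^{1/\mu})^{-\mu}$. Since $0\le-x\,\partial_x\rho\le\rho\le1$ and $y\le x$, all its partial derivatives are bounded by $\gamma$. So $U$ is uniformly Lipschitzian.

For $s\ge2$ define
$$W(s)=\min\Big\{1,\ \inf_{j\ge1,\ \tau\ge0}\big[f(\tau)+j|s-4^j-\tau|+\log^+(s/4^j)\big]\Big\}.$$
Terms with index $j$ can be less than $1$ only on $(4^j-1,e4^j)$, and these intervals are disjoint. Hence $W$ is locally Lipschitz, with $|W'(s)|\le s$ almost everywhere. By lower semicontinuity,
$$W(4^j)=0,\qquad\liminf_{j\to\infty}W(4^j+t)\ge f(t). \tag{2.7}$$
Replacing $\tau$ by $\tau+t$ in the infimum gives
$$W(s+t)\le W(s)+f(t)+\log(1+t/s). \tag{2.8}$$

Let $\chi(Y)=(1-|Y-1|)^+$ and $0<\delta\le1/2$. Let $H$ fix $p$ and send $(s,Y)$ to $(s,Y+\delta W(s)\chi(Y))$. This is a bijection of $C$. It adds $\delta x^\gamma W(s)\chi(y/x^\gamma)$ to the coordinate $y$. Almost everywhere, the $y$-derivative of this term is bounded by $\delta$, and its $x$-derivative by
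$$\delta x^{\gamma-1}(3\gamma+s^2/\mu)\le\delta(3\gamma+1/\mu).$$
So for small $\delta$ the mapping $H$ is bi-Lipschitz. Then $T(t)=HU(t)H^{-1}$ is uniformly Lipschitzian, $F(T(t))=\{p\}$ for $t>0$, and $T(t)\to p$ uniformly on $C$.

We have $\Psi(H(s,Y))=s^{-\alpha\mu}P(Y,W(s))$, where
$$P(Y,w)=c_1+c_2(Y+\delta w\chi(Y))^\beta.$$
Since $\chi$ is supported in $[0,2]$, we may take $\delta$ so small that $0\le\partial_w\log P\le\min\{1,\alpha\mu\}$ for $0\le w\le1$. Then (2.8) yields $\Psi(T(t)z)\le e^{f(t)}\Psi(z)$. By (2.6) and compactness, $\phi(p,\cdot)/\Psi$ is bounded above and away from zero on $C\setminus\{p\}$. So $k$ is bounded.

Given $\varepsilon>0$, take a neighbourhood $O$ of $p$ on which this quotient lies in $[e^{-\varepsilon},e^\varepsilon]$. For large $t$ we have $T(t)C\subset O$, and $\phi(p,T(t)z)\le\phi(p,z)$ for all $z\in C\setminus O$. Thus $\log k(t)\le f(t)+2\varepsilon$ for large $t$.

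Finally, take $z=H(4^j,1)$ and let $j\to\infty$. By (2.6) and (2.7), $k(t)\ge P(1,f(t))/P(1,0)$. These two bounds show that the semigroup realizes $f$. □

## 3. Main results

**Theorem 3.1.** *Let $S\subset(0,\infty)$ be nonempty.*

(i) *If $S$ is thick, then every semigroup with $S\subset G(\mathcal T)$, Lipschitzian or not, is quasi-ϕ-asymptotically nonexpansive.*

(ii) *Suppose that $E$ is infinite-dimensional, or contains an isometric copy of $\ell_q^2$ for some $q\in(1,\infty)\setminus\{2\}$. Then $S$ is determining for $E$ if and only if $S$ is thick.*

*Proof.* Part (i) follows from Lemmas 2.1 and 2.2(i), and it gives one implication in (ii). If $S$ is thin, take $f$ from Lemma 2.2(ii) and realize it by Lemma 2.4 or Lemma 2.5. Then $S\subset A(f)=G(\mathcal T)$, but $k(t)\not\to1$. □

Part (i) shows that the memberwise hypothesis of [11, Remark 3.9] does control a semigroup with continuous orbits. For Euclidean norms, however, part (ii) has to be replaced by a different criterion.

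**Theorem 3.2.** *Let $S\subset(0,\infty)$ be nonempty.*

(i) *If $S$ is pseudo-Dirichlet, then $S$ is not determining for $E$.*

(ii) *Suppose that $\dim E<\infty$, that $J$ is Lipschitz, and that $\phi(x,y)\ge c\|x-y\|^2$ for some $c>0$ and all $x,y$. (Every Euclidean norm has these two properties.) Then $S$ is determining for $E$ if and only if $S$ is not pseudo-Dirichlet.*

*Proof.* (i) Identify a two-dimensional subspace of $E$ with $\mathbb C$ so that $\nu(\theta)=\|e^{i\theta}\|$ is nonconstant and $1\le\nu\le2$. John's ellipse gives such an identification, after stretching one axis if the subspace is Euclidean.

In (2.2) we may assume that $\varepsilon_j<1$ and $\lambda_j\ge1$. Put $a_j=\sqrt{\varepsilon_j}$. Choose intervals
$$I_j=\{u\in\mathbb R:|u-u_j|\le\log(1/a_j)\}$$
in increasing order, with a gap of length at least $1+|\lambda_{j+1}-\lambda_j|$ after $I_j$. Let $a(u)=a_je^{|u-u_j|}$ on $I_j$, and $a=1$ elsewhere. Let $\Omega$ be continuous, equal to $\lambda_j$ on $I_j$, affine on the gaps, and constant to the left of $I_1$. Then $\log a$ is $1$-Lipschitz and $|\Omega'|\le a$ almost everywhere.

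Define a semigroup on $\mathbb C$ by $T(\tau)0=0$ and
$$T(\tau)e^{-u+i\theta}=e^{-v+i(\theta+\Delta)},\qquad\text{where}\quad\int_u^v\frac1a=\tau,\quad\Delta=\int_u^v\frac\Omega a .$$
With $w=v-u$, we have
$$\partial_uv=\frac{a(v)}{a(u)}\le e^w,\qquad|\partial_u\Delta|=\frac{|\Omega(v)-\Omega(u)|}{a(u)}\le e^w-1.$$
So the Euclidean Lipschitz constant of $T(\tau)$ is at most $2$. Moreover $F(T(\tau))=\{0\}$ for $\tau>0$, and
$$\frac{\|T(\tau)z\|}{\|z\|}=e^{-w}\frac{\nu(\theta+\Delta)}{\nu(\theta)}\le\min\{2e^{-w},\ 1+2|e^{i\Delta}-1|\}. \tag{3.1}$$

Let $t\in S$ and $\tau=nt>e$. If $w\ge1$, the ratio (3.1) is less than $1$. If $w<1$, then $\min_{[u,v]}a<1/\tau$, so $a<e/\tau<1$ on $[u,v]$. Hence $[u,v]$ lies in a single $I_j$, with $a_j<1/\tau$ and $\Delta=\lambda_j\tau$. For large $n$ the inequality $a_j<1/\tau$ forces $j$ to be so large that (2.2) holds at $t$. Then
$$|e^{i\Delta}-1|\le n\varepsilon_j<n/\tau^2=1/(nt^2).$$
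Therefore $k(nt)\to1$, and $S\subset G(\mathcal T)$ by Lemma 2.1.

Let $\nu$ attain its minimum at $\theta_-$ and its maximum at $\theta_+$. Choose $\tau_j\in[a_j^{-1/2},a_j^{-1/2}+2\pi]$ with $\lambda_j\tau_j\equiv\theta_+-\theta_-\pmod{2\pi}$. For $z=e^{-u_j+i\theta_-}$, $\tau=\tau_j$ and large $j$, we have $v\in I_j$ and $e^{-w}=1-a_j\tau_j\to1$. So the ratio (3.1) tends to $\nu(\theta_+)/\nu(\theta_-)>1$, and $k(t)\not\to1$.

(ii) Let $\mathcal T$ be uniformly $L$-Lipschitzian, with $S\subset G(\mathcal T)$. Suppose that, for some $\varepsilon>0$, we have $k(\tau)>1+2\varepsilon$ for arbitrarily large $\tau$. By (i), it remains to show that $S$ is pseudo-Dirichlet.

*Step 1: recurrence.* For such a $\tau$, choose $p\in F$ and $x\ne p$ with $g(\tau)>1+2\varepsilon$, where
$$g(s)=\frac{\phi(p,T(s)x)}{\phi(p,x)},\qquad y(s)=\frac{T(s)x-p}{\|x-p\|}.$$
Then $\|y(s)\|\le L$ and $\|y(r+s)-y(r+s')\|\le L\|y(s)-y(s')\|$. We have the identity
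$$\phi(p,z)-\phi(p,z')=\phi(z',z)+2\langle p-z',Jz'-Jz\rangle$$
and the bound $0\le\phi(z',z)\le2\langle z'-z,Jz'-Jz\rangle$. With the hypotheses on $E$, they give a constant $\Lambda$, depending only on $E$ and $L$, such that
$$0\le g\le\Lambda,\qquad|g(r+s)-g(r+s')|\le\Lambda\|y(s)-y(s')\|\quad(r,s,s'\ge0). \tag{3.2}$$
Cover the ball of radius $L$ in $E$ by $M$ closed sets of diameter at most $\varepsilon/(8\Lambda)$. The number $M$ does not depend on $\tau$.

Fix $t_0\in S$ and write $\tau=\sigma+h$, with $\sigma\in t_0\mathbb N$ and $0\le h<t_0$. For large $\tau$ we have $g(\sigma)\le k(\sigma)\le1+\varepsilon$, so $g(\sigma+h)-g(\sigma)>\varepsilon$. There is a compact set $D\subset[0,\sigma/2]$ of measure $|D|\ge\sigma/(2M)$ such that $y(D)$ lies in one member of the cover.

Fix $d_0\in D$ and put $b=\sigma-2d_0\ge0$. For $r\ge0$ define
$$\psi_r(s)=g(b+r+s)-g(b+s)\quad(0\le s\le\sigma),$$
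and $\psi_r=0$ elsewhere. By (3.2), replacing $2d_0$ by $d+d'$ with $d,d'\in D$ changes each of the two terms of $\psi_h(2d_0)$ by at most $\varepsilon/4$. Hence $\psi_h\ge\varepsilon/2$ on $D+D$.

*Step 2: a large Fourier coefficient.* We use the convolution idea of Bogolyubov [2]. Write $\widehat\psi(\lambda)=\int\psi(s)e^{-i\lambda s}\,ds$. Plancherel's theorem gives
$$\frac\varepsilon2|D|^2\le\int\psi_h\cdot(1_D*1_D)\le\frac1{2\pi}\int|\widehat{\psi_h}|\,|\widehat{1_D}|^2\le|D|\max|\widehat{\psi_h}|.$$
Since $\psi_h$ is real, there is $\lambda\ge0$ with $|\widehat{\psi_h}(\lambda)|\ge\varepsilon\sigma/(4M)$.

Put $Z=\sigma^{-1}\int_0^\sigma g(b+s)e^{-i\lambda s}\,ds$, so that $|Z|\le\Lambda$. A change of variable gives
$$\big|\sigma^{-1}\widehat{\psi_r}(\lambda)-(e^{i\lambda r}-1)Z\big|\le2\Lambda r/\sigma\qquad(r\ge0). \tag{3.3}$$
Taking $r=h$, we get $|e^{i\lambda h}-1||Z|\ge c_0:=\varepsilon/(8M)$ for large $\tau$. Consequently $|Z|\ge c_0/2$ and $\lambda\ge c_0/(\Lambda t_0)$.

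For every $r\ge0$ we have $\psi_r\le\Lambda(k(r)-1)$ and $|\int\psi_r|\le\Lambda r$. As $|\psi_r|=2\psi_r^+-\psi_r$, this gives
$$\int|\psi_r|\le2\Lambda\sigma(k(r)-1)+\Lambda r.$$
Combining this with (3.3), we obtain
$$|e^{i\lambda r}-1|\le\frac{2\Lambda}{c_0}\Big(2(k(r)-1)+\frac{3r}\sigma\Big)\qquad(r\ge0). \tag{3.4}$$

*Step 3: conclusion.* Letting $\tau\to\infty$, we obtain pairs $(\lambda_j,\sigma_j)$ satisfying (3.4), with $\sigma_j\to\infty$ and $\inf_j\lambda_j>0$. Put $n_j=\lfloor\sqrt{\sigma_j}\rfloor$ and let $t\in S$. Since $k(nt)\to1$, for all large $j$ we have
$$|e^{i\lambda_jnt}-1|\le1/2\qquad(n_j\le n\le2n_j).$$
It follows that $|e^{i\lambda_jnt}-1|\le1$ for $1\le n\le n_j$.

Let $\theta\in[-\pi,\pi]$ be congruent to $\lambda_jt$ modulo $2\pi$. Then $|\theta|\le\pi/3$. If $n<n_j$ and $n|\theta|\le\pi/3$, then $(n+1)|\theta|<\pi$, and so $(n+1)|\theta|\le\pi/3$. By induction, $|\theta|\le\pi/(3n_j)$.

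With $m_j=\lfloor\sqrt{n_j}\rfloor$, condition (2.2) therefore holds for the frequencies $m_j\lambda_j\to\infty$ and the errors $\pi m_j/(3n_j)\to0$. Neither sequence depends on $t$, so $S$ is pseudo-Dirichlet. □

An $L^q$ space of dimension at least two contains $\ell_q^2$ isometrically. The two theorems therefore settle the question for all these spaces.

**Corollary 3.3.** *Let $E$ be an $L^q$ space with $1<q<\infty$ and $\dim E\ge2$. If $q=2$ and $\dim E<\infty$, the determining sets are exactly the sets that are not pseudo-Dirichlet. In all other cases they are exactly the thick sets. In particular, the compact set $S_0$ of Example 3 is determining for $E$ if and only if $E$ is a finite-dimensional Hilbert space.*

*Remark 3.4.* For a finite-dimensional $E$ covered by neither Theorem 3.1(ii) nor Theorem 3.2(ii), we have shown only that thick sets are determining and pseudo-Dirichlet sets are not.

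The realization lemmas also identify the $F_\sigma$ sets that occur as $G(\mathcal T)$ when there are no nonconstant periodic orbits.

**Theorem 3.5.** *Let $E$ be as in Theorem 3.1(ii), and let $A\subset(0,\infty)$ be an $F_\sigma$ set. The following are equivalent.*

(a) *$A=G(\mathcal T)$ for a uniformly Lipschitzian semigroup on a closed convex subset of $E$, with $k$ finite and $F(T(t))=F$ for all $t>0$.*

(b) *$A+A\subset A$, and $t\in A$ whenever $2t\in A$ and $3t\in A$.*

*Proof.* Under (a), Lemma 2.1 gives $A=A(\log k)$. Subadditivity shows that $A+A\subset A$. It also gives the second condition, because large integers $n$ can be written as $2l_n+3m_n$ with $l_n,m_n\to\infty$.

Assume (b), and write $A=\bigcup_{l\ge1}K_l$ with $K_l$ compact. The set
$$D=\bigcup_{l\ge1}\{nt:n\in\mathbb N,\ t\in K_l,\ nt\ge l\}$$
is a closed subset of $[1,\infty)$. So the set $Z$ consisting of $0$ and all finite sums of elements of $D$ is closed, and $Z\subset A\cup\{0\}$. Let $f=0$ on $Z$ and $f=1$ elsewhere. Then $f$ is a gauge and $A\subset A(f)$.

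If $t\in A(f)$, then $nt\in A$ for all large $n$. If there were a largest positive integer $m$ with $mt\notin A$, then $2mt,3mt\in A$ would contradict (b). Hence $t\in A$, and $A=A(f)$. Now apply Lemma 2.4 or Lemma 2.5. □

*Remark 3.6.* Thickness is also the exact condition for the original class of Goebel and Kirk. For a semigroup with continuous orbits on any metric space, $\log^+\operatorname{Lip}T(t)$ is a gauge. So if $T(t)$ is asymptotically nonexpansive for all $t$ in a thick set, Lemma 2.2(i) gives $\limsup_{t\to\infty}\operatorname{Lip}T(t)\le1$.

For every thin set this fails, even for linear semigroups on a Hilbert space. We use a continuous version of Wallen's weighted shift construction (see [7]). Take $f$ from Lemma 2.2(ii) and put
$$g_j(s)=\min\{f(\tau):\tau\ge0,\ |\tau-s|\le1/j\}.$$
This function is lower semicontinuous, vanishes on $[0,1/j]$, and satisfies $g_j(s+t)\le g_j(s)+f(t)$. Right translation by $t$ on $L^2([0,\infty),e^{2g_j(s)}ds)$ therefore has norm between $\exp\inf_{|\tau-t|\le2/j}f(\tau)$ and $e^{f(t)}$. The orthogonal sum over $j$ is a bounded $C_0$-semigroup with $\|T(t)\|=e^{f(t)}$ for all $t$.
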